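# The Cumulative Penalty of Searching with Measurement Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target travels around a circle at constant velocity, and an agent looks for it with binary queries whose noise grows with the size of the probed region. Kaspi, Shayevitz and Javidi suggested charging the agent, at each step, the size of the probed region or of its complement, whichever holds the target. We study the least expected total charge, both for acquiring the target to a given resolution and for tracking it over a given horizon. When the noise is bounded away from zero, we determine both to first order. Every rate-optimal acquisition strategy then pays at least twice the minimum, and an unknown velocity doubles the penalty of acquisition but *triples* that of tracking. The factor of three holds against arbitrary measurable queries, and rests on a sharp incidence bound on the torus. When the noise vanishes at least linearly with the size of the region, both penalties are doubly logarithmic. An unknown velocity then costs a factor of exactly $1/\log_2\frac{1+\sqrt{17}}4\approx2.80$ for contiguous queries, and between $2.40$ and $2.81$ for arbitrary ones.

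## I. Introduction

An agent wishes to find a point that moves at constant velocity on a circle of unit length. In each time slot it probes a region $S$ and is told whether the point is there. The answer is wrong with probability $p[|S|]$, which grows with the size of the region. Kaspi, Shayevitz and Javidi [1] introduced this model and studied the time needed to reach a resolution $\delta$. For known velocity, they showed that a two-phase search needs about $\log(1/\delta)/C(p[0])$ queries and that this is optimal. For non-adaptive search, they showed that an unknown velocity at least doubles the time.

Their closing section proposes a different criterion. At every step the agent pays the size of $S$ if the target is in $S$, and the size of the complement otherwise. It thus pays little as long as it keeps the target inside a small region. The authors suspected that their scheme could be far from optimal under this criterion, and expected sequential schemes such as posterior matching to do better. Later work on the model [2]–[5] concerns search time, resolution and reliability, and we know of no results on this penalty.

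We consider two tasks. In *acquisition*, the agent stops once it knows the position and velocity to within $\delta$. In *tracking*, it must keep querying for $N$ steps. Write $C_1=D(p[0]\,\|\,1-p[0])$, and let $\Lambda$ stand for $\log\log(1/\delta)$ or $\log\log N$ according to the task. To first order, the minimal penalties are as follows.

| Noise | Task | Known velocity | Unknown velocity |
|---|---|---|---|
| $p[0]>0$ | acquisition | $\log(1/\delta)/C_1$ | $2\log(1/\delta)/C_1$ |
| $p[0]>0$ | tracking | $\log N/C_1$ | $3\log N/C_1$ |
| $p[s]=O(s)$ | either, contiguous queries | $\Lambda$ | $\Lambda/\log\frac{1+\sqrt{17}}4$ |
| $p[s]=O(s)$ | either, arbitrary queries | $\Lambda$ | between $\Lambda/\log\frac43$ and $\Lambda/\log\frac{1+\sqrt{17}}4$ |

There are three main contributions.

- **A sharp incidence bound, and the factor of three.** Any $N$ subsets of the circle of measure $s\le\frac16$ confine only an $O(s^2/N)$ fraction of all trajectories. Independence of the positions at two times gives only $s^2$, which would account for a factor of two. The additional $1/N$ shows that no choice of non-contiguous regions avoids the third $\log N$.
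- **The exact tradeoff between time and penalty for $p[0]>0$.** Every rate-optimal strategy, sequential or not, overpays by a factor of at least $C_1/(2C(p[0]))\ge2$. A suitably biased two-phase search attains the whole tradeoff.
- **Doubly logarithmic penalties for $p[s]=O(s)$.** Here an unknown velocity costs strictly more than a factor of two, even for acquisition.

The constant $C_1$ enters as Verdú's capacity per unit cost [6]. The doubly logarithmic order, and the sweep that attains it for a stationary target, are due to Kleinberg and Leighton [7] in the setting of posted prices. Later work treats linear valuations [8] and drifting values [9]. These papers use threshold queries and bound the order of the regret. Our concern is the leading constant, with arbitrary regions allowed.

The incidence bound is a torus analogue of a case of the Szemerédi–Trotter theorem [10]. The planar proofs do not transfer directly, because two lines on a torus can cross many times. A related extremal problem for three-term progressions is treated in [11]. Our proof takes Solymosi's observation that sums from adjacent rays lie in disjoint sectors [12], and applies it to Fourier spectra. To do so we use the classical device of exponentiating an analytic function with nonnegative real part, as in [13].

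## II. Preliminaries

### A. Notations

Logarithms are to base 2. The circle is $\mathbb T=\mathbb R/\mathbb Z$, and $|S|$ is Lebesgue measure. We write $I(q,p)$ for the mutual information across a BSC$(p)$ with a $\mathrm{Bern}(q)$ input, $C(p)=I(\frac12,p)$, and $C_1(p)=D(p\|1-p)$. For $0<p<\frac12$, the function $I(\cdot,p)$ is strictly concave and has slope $C_1(p)$ at zero.

We set $(d,\kappa)=(1,1)$ when the velocity is known, and $(d,\kappa)=(2,3)$ when it is unknown.

### B. Setup

At time $n$ the target is at $w_n=w_0+nv\in\mathbb T$. The unknown parameter $\theta\in\mathbb T^d$ is $w_0$ or $(w_0,v)$. The agent chooses a measurable set $S_n$ with $|S_n|\le\frac12$, as a measurable function of its past observations and a private random seed. It observes
$$Y_n=\mathbf 1(w_n\in S_n)\oplus Z_n,$$
where $Z_n\sim\mathrm{Bern}(p[|S_n|])$ given $\theta$, the seed and the past. The function $p:[0,\frac12]\to[0,\frac12)$ is continuous and non-decreasing. A strategy is *contiguous* if every $S_n$ is an arc.

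Step $n$ is a *hit* if $w_n\in S_n$, and a *miss* otherwise. A hit costs $|S_n|$ and a miss costs $1-|S_n|$. The agent does not observe these costs. The *penalty* of a strategy is its expected total cost, maximized over $\theta$.

A tracking strategy makes $N$ queries, and we let $N\to\infty$. An acquisition strategy stops at an almost surely finite time $\tau$. For every $\theta$, it must estimate $w_\tau$ and $v$ to within $\delta$ with probability at least $1-\varepsilon$. We always consider families of acquisition strategies with $\varepsilon\to0$ as $\delta\to0$. Saying that the minimal penalty is $(1+o(1))g$ means that some family attains this value and that every family pays at least $(1-o(1))g$.

We will often use that the maps $(w_0,v)\mapsto(w_n,v)$ and $(w_0,v)\mapsto(w_n,w_{n+1})$ preserve the uniform measure on $\mathbb T^2$.

## III. Trajectories Confined to Small Sets

We begin with the inequality behind the lower bounds for unknown velocity.

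**Theorem 1.** *Let $N\ge2$, and let $A_1,\dots,A_N\subset\mathbb T$ be measurable sets of measure at most $s\le\frac16$. The pairs $(w_0,v)$ such that $w_n\in A_n$ for all but at most $N/30$ values of $n$ form a set of measure at most*
$$43200\,\frac{s^2}{N}.$$

**Remark 1.** The order is best possible. If every $A_n$ is $[-s/2,s/2]$, then all pairs with $|w_0|\le s/4$ and $|v|\le s/(4N)$ qualify.

The bound also cannot follow from pairwise independence of the positions. Replace $\mathbb T$ by $\mathbb Z/Q\mathbb Z$ for a prime $Q>N$. The positions are still pairwise independent, but the sets $A_n=\{0\}$ have measure $s=1/Q$ and confine a fraction $s^2$ of the trajectories.

*Proof.* We first replace each indicator by a bounded function with no negative frequencies. Let $A$ have measure $a$, and let $c_k$ be the Fourier coefficients of $\mathbf 1_A$. In the unit disc define
$$F(z)=a+2\sum_{k\ge1}c_kz^k,\qquad \varphi=1-e^{-3F}.$$
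The real part of $F$ is the Poisson integral of $\mathbf 1_A$. It is nonnegative, and equals $\mathbf 1_A$ almost everywhere on the boundary. By Parseval's identity,
$$\|F\|_2^2=a^2+2(a-a^2)\le2a.$$

The function $\varphi$ is analytic and bounded by 2, so its boundary function on $\mathbb T$ has no negative frequencies and has mean $1-e^{-3a}$. Since $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$, we have
$$0\le\int\varphi\le3a,\qquad\|\varphi\|_2^2\le18a,\qquad|\varphi-1|\le e^{-3}\ \text{ a.e. on }A.\tag{1}$$

Let $\varphi_n$ be the function obtained from $A_n$. Put $M=\lfloor N/2\rfloor\ge N/3$, and for $1\le j\le M$ define
$$g_j(w_0,v)=\varphi_{2j-1}(w_{2j-1})\,\varphi_{2j}(w_{2j}).$$
Under the uniform measure the two factors are independent. Hence
$$0\le\mathbb Eg_j\le9s^2\le\tfrac14,\qquad\mathbb E|g_j|^2\le324s^2.$$

Every frequency of $g_j$ on $\mathbb T^2$ has the form
$$k\,(1,2j-1)+l\,(1,2j),\qquad k,l\ge0.$$
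Unless $k=l=0$, this vector has slope in $[2j-1,2j]$. These intervals are disjoint for different $j$, so the functions $g_j-\mathbb Eg_j$ are orthogonal. Their sum $G$ therefore satisfies $\mathbb E|G|^2\le324Ms^2$.

Now consider a pair $(w_0,v)$ as in the statement, ignoring a null set. For at least $0.9M$ values of $j$, both $w_{2j-1}\in A_{2j-1}$ and $w_{2j}\in A_{2j}$. For these, (1) gives
$$\operatorname{Re}g_j\ge1-2e^{-3}-e^{-6}>0.89.$$
For the others, $\operatorname{Re}g_j\ge-4$. Thus
$$\operatorname{Re}G\ge(0.9\cdot0.89-0.4-0.25)M>0.15M.$$
By Chebyshev's inequality, such pairs have measure at most $14400s^2/M\le 43200s^2/N$. ∎

**Corollary 1.** *There is an absolute constant $K\ge1$ with the following property. If $h\ge1$ and $\sum_{n\le N}|A_n|\le h$, then the parameters $\theta$ with $w_n\in A_n$ for all but at most $N/60$ values of $n$ have measure at most $K(h/N)^\kappa$.*

*Proof.* For known velocity, apply Markov's inequality to the number of times that $w_n\in A_n$.

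For unknown velocity we may assume $h\le N/360$, by taking $K\ge360^3$. Put $s=60h/N$. At most $N/60$ of the sets have measure above $s$, and we replace them by empty sets. Theorem 1 gives the bound $O(h^2/N^3)$. ∎

## IV. Non-Vanishing Noise

Throughout this section $p[0]>0$. We abbreviate $C=C(p[0])$ and $C_1=C_1(p[0])$, and put
$$f(x)=I\big(\min\{x,\tfrac12\},\,p[0]\big).$$

**Theorem 2.** *Let $p[0]>0$. The minimal tracking penalty $J(N)$ satisfies*
$$\frac{\kappa\log N}{C_1}-O(1)\ \le\ J(N)\ \le\ (1+o(1))\frac{\kappa\log N}{C_1},$$
*where $\kappa=1$ for known velocity and $\kappa=3$ for unknown velocity.*

**Theorem 3.** *Let $p[0]>0$ and $t,j>0$. Acquisition with expected time at most $(t+o(1))\,d\log(1/\delta)$ and penalty at most $(j+o(1))\,d\log(1/\delta)$ is possible if and only if*
$$t\,f(j/t)\ge1.$$
*With no constraint on time, the minimal penalty is $(1+o(1))\,d\log(1/\delta)/C_1$.*

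**Remark 2.** The least possible $t$ is $1/C$, and it forces $j\ge1/(2C)$. A rate-optimal strategy therefore pays asymptotically at least $C_1/(2C)$ times the minimum. With $x=1-2p[0]$, we have in nats
$$C=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad C_1=\sum_{i\ge1}\frac{2x^{2i}}{2i-1}.$$
So the ratio is at least 2. It is about $2.39$ for the value $p[0]=0.1$ used in [1], and is unbounded as $p[0]\to0$.

### A. Proof of Converse

Draw $\theta$ uniformly. Let $\mathcal O$ be the agent's record, consisting of its seed and all its observations. Let $\bar\tau$ and $\bar J$ be the mean duration and the mean total cost, and put $H=\sum_{n\le\tau}|S_n|$. We may assume $\bar J<\infty$, and hence $\mathbb EH<\infty$.

**Lemma 1.** *There is an $\eta>0$, depending only on $p[0]$, such that*
$$I(\theta;\mathcal O)\le C_1(\bar J-\eta\,\mathbb EH).\tag{2}$$
*If $0<\bar\tau<\infty$, then also $I(\theta;\mathcal O)\le\bar\tau f(\bar J/\bar\tau)$.*

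*Proof.* Condition on the record before step $n$, and suppose the agent has not stopped. Let $s=|S_n|$, and let $q$ be the conditional probability of a miss. The step yields information $I(q,p[s])\le f(q)$. Its expected cost is
$$c=q(1-s)+(1-q)s=(1-2s)q+2s\cdot\tfrac12\ \ge\ \min\{q,\tfrac12\}.$$
Hence $f(q)\le f(c)$. The chain rule and Jensen's inequality give the second claim.

For the first, put $\eta=\frac12\big(1-4f(\frac14)/C_1\big)\in(0,\frac12)$. If $q\le\frac14$, then
$$f(q)/C_1\le q\le c-s/2\le c-\eta s.$$
If $q>\frac14$, put $x=\min\{q,\frac12\}$. Concavity gives
$$f(q)/C_1\le(1-2\eta)x\le c-\eta/2\le c-\eta s.$$
Summing over the steps proves (2). ∎

*Acquisition.* The estimates are correct with probability at least $1-\varepsilon$. If $\theta$ and $\mathcal O$ were independent, they would be correct with probability at most $(2\delta)^d$. Data processing for relative entropy gives
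$$I(\theta;\mathcal O)\ge(1-\varepsilon)\,d\log\frac1{2\delta}-1.$$
The function $tf(j/t)$ is continuous and non-decreasing in each variable. Lemma 1 now gives both converse statements of Theorem 3.

*Tracking.* We may assume $\bar J\le\kappa\log N/C_1$. Let $\mathcal G$ be the event that there are at most $N/60$ misses. Every miss costs at least $\frac12$, so $\Pr(\mathcal G^c)\le120\bar J/N$. Define
$$\psi(\theta,\mathcal O)=1+\mathbf 1_{\mathcal G}\,\frac{N^\kappa}{K(1+H)^\kappa}.$$
The record determines all the query sets. By Corollary 1, the mean of $\psi$ under the product of the marginals of $\theta$ and $\mathcal O$ is at most 2. The Donsker–Varadhan inequality and Jensen's inequality yield
$$\begin{aligned}
I(\theta;\mathcal O)&\ge\mathbb E\log\psi-1\\
&\ge\Pr(\mathcal G)\,\kappa\log N-\kappa\log(1+\mathbb EH)-\log K-1.
\end{aligned}$$
Since $\Pr(\mathcal G^c)\log N=O(1)$, combining this with (2) gives
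$$C_1\bar J\ge\kappa\log N+\big[C_1\eta\,\mathbb EH-\kappa\log(1+\mathbb EH)\big]-O(1).$$
The bracket is bounded below by a constant depending only on $p[0]$. This proves the lower bound in Theorem 2. ∎

### B. Proof of Achievability

We use two search routines. The first provides a rough estimate. It has to deal with trajectories that coincide often, such as those whose velocities differ by $\frac12$.

**Lemma 2.** *For any noise function, $m$ contiguous queries suffice to find the final position to within $3m^{-1/2}$ and the velocity to within $5m^{-3/2}$. The error probability tends to zero as $m\to\infty$, uniformly in $\theta$.*

*Proof.* Probe independent, uniformly rotated half circles. Among the $m^6$ points of the grid of spacing $m^{-3}$ in $\mathbb T^2$, output one whose noiseless answers are nearest to the observations in Hamming distance.

The trajectory of the grid point $\theta^*$ nearest to the truth stays within $m^{-2}$ of the target. The two have identical noiseless answers with probability at least $1-2/m$. We may therefore analyze observations generated by $\theta^*$.

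Put $\rho=m^{-1/2}$, and assume $\rho\le\frac18$. Call a grid point *far* if its trajectory is more than $\rho$ away from that of $\theta^*$ at $m/4$ or more times. At each such time, independently, the two answers differ with probability at least $2\rho$. Let $z=2\sqrt{p[\frac12](1-p[\frac12])}<1$. By the Bhattacharyya and union bounds, a far point is output with probability at most
$$m^6\big(1-2\rho(1-z)\big)^{m/4}=o(1).$$

Suppose a point is not far. Its trajectory is then within $\rho$ of that of $\theta^*$ at two consecutive times, so the velocity difference has a representative $u$ with $|u|\le2\rho$. If $u=0$ we are done.

Otherwise, each visit of the position difference to $[-\rho,\rho]$ lasts at most $4\rho/|u|$ steps. Successive visits are separated by at least $(1-4\rho)/|u|\ge4\rho/|u|$ steps. Two or more visits could thus cover at most $\frac23$ of the times. So there is a single visit, of length at least $3m/4$. It follows that $|u|\le4\rho/m$, and that the final positions differ by at most $2\rho$. Adding the grid error proves the lemma. ∎

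The second routine probes most of a small arc, so that misses are rare.

**Lemma 3.** *Let $p[0]>0$. Fix $\alpha\in(0,\frac14)$, $q\in(0,\frac12]$ and $0<R<I(q,p[\alpha])$. Suppose the current position is known to within $a$ and the velocity to within $u\ge0$, where*
$$2(a+mu)\le\alpha,\qquad\Big(1+\frac{4am^4}\delta\Big)\Big(1+\frac{4um^4}\delta\Big)\le2^{mR}.$$
*Then $m$ queries, of expected total cost at most $m(q+\alpha)$, give the final position and the velocity to within $\delta$. The error probability tends to zero as $m\to\infty$, uniformly in $a$, $u$, $\delta$ and the target.*

*Proof.* Every possible trajectory stays in the arc of length $\alpha$ centered on the estimated one. Put $\rho=\delta/(2m)$. At each step, cut this arc into cells of length $\rho$, using a fresh uniform offset. Delete each cell independently with probability $q$, and probe the rest. A miss has probability $q$, which gives the bound on the cost. Add artificial noise so that the channel is exactly BSC$(p[\alpha])$.

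As candidates, take a centered grid of spacing $\rho/m^3$ in the box of possible positions and velocities. There are at most $2^{mR}$ of them. Some candidate $\theta^*$ stays within $2\rho/m^2$ of the target, and shares its cell at all times with probability at least $1-2/m$. Again we may analyze observations generated by $\theta^*$.

Fix $R<R'<I(q,p[\alpha])$. Let $W$ be the channel and $P$ its output distribution. Output any candidate whose noiseless answers $x_n$ satisfy
$$\prod_{n\le m}\frac{W(Y_n|x_n)}{P(Y_n)}\ge2^{mR'}.$$
By the law of large numbers, $\theta^*$ passes this test with probability $1-o(1)$.

Consider a candidate that comes within $\rho$ of $\theta^*$ at most once. Its factors are independent, and all have mean one except possibly a single factor, which is at most $1/p[0]$. By Markov's inequality and the union bound, some candidate of this kind passes with probability at most $2^{-m(R'-R)}/p[0]$.

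Any other candidate is within $\rho$ of $\theta^*$ at two different times. Both trajectories stay in the short arc, so their difference is a real affine function of time, with slope at most $2\rho$ in absolute value. For $m\ge2$, such a candidate has final position and velocity within $2m\rho=\delta$ of the truth. ∎

*Acquisition.* Put $k=\log(1/\delta)$, and apply Lemma 2 with $\lceil k^{3/4}\rceil$ queries. With probability $1-o(1)$, the resulting estimate stays within $O(k^{-1/8})$ of the target for the next $O(k)$ steps.

Then apply Lemma 3 with $m=(1+o(1))dk/R$, taking $u=0$ if the velocity is known. The total duration is $(1+o(1))m$. Since a failure of the first stage costs at most $m$, the penalty is at most $(q+\alpha+o(1))m$.

Take $q=\min\{j/t,\frac12\}$, and let $\alpha\to0$ and $R\to I(q,p[0])$ sufficiently slowly. This gives the tradeoff in Theorem 3. Letting $q\to0$ afterwards gives the minimal penalty.

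*Tracking.* Fix $\alpha,q,R$ as in Lemma 3 and an integer $L\ge1$. Put $\rho=N^{-1-2/L}$. The notation $\tilde O$ will hide powers of $\log N$. An undetected error may now cost as much as $N$, so we validate every estimate, in the spirit of Yamamoto and Itoh [14].

To validate a trajectory, probe the arc of radius $\rho$ around it for an even number $m'=\Theta(\log N)$ of steps, with the noise padded to $p[\alpha]$. Accept if the fraction of zeros is at most $\frac12(p[\alpha]+\frac12)$. By Hoeffding's inequality, $m'$ can be chosen so that each of the following has probability at most $N^{-2}$:

- rejection, when all the steps are hits;
- acceptance, when at least half of the steps are misses.

If more than half of the steps are hits, two of them are consecutive. The velocity is then correct to within $2\rho$, and the final position to within $2m'\rho$.

A *fix* repeats a search with resolution $\rho/(2m')$, followed by validation, until an estimate is accepted. It allows at most $\lceil\log N\rceil$ attempts. Each search we use takes $O(\log N)$ steps and is correct with conditional probability $1-o(1)$. A correct estimate produces only hits during validation.

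Hence a fix takes $O(\log^2N)$ steps, and returns the position and velocity to within $\tilde O(\rho)$ except with probability $o(1/N)$. Its expected cost exceeds our bound for one search by $o(\log N)$. We use at most $L$ fixes, so their failures add $o(1)$ to the penalty.

The first fix uses the acquisition scheme above. Its expected cost is at most
$$\frac{q+\alpha}R\,d\Big(1+\frac2L+o(1)\Big)\log N.$$
If the velocity is known, the agent then follows its estimate with an arc of radius $\tilde O(\rho)$, at total cost $o(1)$.

If the velocity is unknown, the agent proceeds in stages $i=1,\dots,L$. It enters stage $i$ with position error $\tilde O(\rho)$ and velocity error $\tilde O(\rho N^{-(i-1)/L})$, and does the following.

1. It follows the estimate for $\lceil N^{i/L}\rceil$ steps, using an arc of radius $\tilde O(\rho N^{1/L})$ that contains the target. This costs $o(1)$.
2. Unless the horizon has been reached, it takes a new fix. Each search in this fix is Lemma 3 with $a=\tilde O(\rho N^{1/L})$ and $u=\tilde O(\rho)$. These bounds hold throughout the fix, and $m=(1/L+o(1))\log N/R$ queries suffice.
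3. The target's offset from the old estimate is a small real affine function of time. It is now known to within $\tilde O(\rho)$ at two times at least $N^{i/L}$ apart. This gives the velocity to within $\tilde O(\rho N^{-i/L})$, as the next stage requires.

The horizon is reached by step 1 of stage $L$. The penalty is therefore at most
$$\frac{q+\alpha}R\Big(3+\frac4L+o(1)\Big)\log N.$$
Since $L$ is arbitrary and $(q+\alpha)/R$ can be made arbitrarily close to $1/C_1$, Theorem 2 follows. ∎

## V. Vanishing Noise

When small regions give nearly clean answers, the time of a single miss can carry many bits. The penalty is then governed by how long the agent can afford to wait for that miss. Recall that $\Lambda$ is $\log\log(1/\delta)$ for acquisition and $\log\log N$ for tracking. Let
$$\lambda=\frac{1+\sqrt{17}}4,\qquad\text{so that}\qquad\lambda^2=\frac\lambda2+1.$$

**Theorem 4.** *Suppose $p[s]=O(s)$, which includes the noiseless case. The following hold for both acquisition and tracking.*

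1. *For known velocity, the minimal penalty is $(1+o(1))\Lambda$, and contiguous strategies attain it.*
2. *For unknown velocity, the minimal penalty of contiguous strategies is $(1+o(1))\Lambda/\log\lambda$.*
3. *For unknown velocity, every strategy has penalty at least $(1-o(1))\Lambda/\log\frac43$.*

### A. Proof of Converse

Noise can be simulated by the agent, so we may assume the answers are noiseless. Let $\lambda_*$ be $2$, $\lambda$ or $\frac43$ in the three cases. Fix $\lambda'>\lambda_*$ and put $B=\Lambda/\log\lambda'$.

Fix the seed, and call $\theta$ *cheap* if the task is completed correctly at cost at most $B$. We show that the cheap parameters have measure $o(1)$, uniformly in the seed. Averaging over the seed gives a penalty of at least $(1-o(1))B$, and letting $\lambda'\downarrow\lambda_*$ finishes the proof.

Fix a small $\alpha\in(0,\frac14)$, on which implied constants may depend. Call a query *wide* if its size exceeds $\alpha$, and *narrow* otherwise. A cheap parameter meets at most $B/\alpha$ wide queries and at most $k=\lfloor B/(1-\alpha)\rfloor$ narrow misses. Let $b$ be its list of answers to wide queries, padded to length $\lfloor B/\alpha\rfloor$.

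Let $n_1<\dots<n_{r-1}$ be the times of its narrow misses, so that $r\le k+1$. Put $n_0=0$ and $n_r=\tau+1$, where $\tau=N$ for tracking. Define
$$T_i=n_i-n_{i-1},\qquad P_i=T_1\cdots T_i,\qquad D_i=\log P_i,$$
with $P_0=1$. We bound the growth of $D_i$.

*Arbitrary queries.* Given $b$ and $T_1,\dots,T_i$, simulate the strategy as follows. Answer wide queries from $b$, report misses at $n_1,\dots,n_i$, and report hits for all other narrow queries. Stop if the strategy stops or needs more answers than $b$ contains. Let $A_n$ be the query set or its complement, according to the simulated answer.

For a cheap parameter with these data and $i<r$, the simulation agrees with the real run at all times $n<n_{i+1}$. At those times $w_n\in A_n$, and the cost is $|A_n|$. By Corollary 1, for every $T\ge1$,
$$\big|\{\theta\text{ cheap, with these data and }T_{i+1}>T\}\big|=O\big((B/T)^\kappa\big).\tag{3}$$

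Take $T=2^{B^2}P_i^{(1+\alpha)/\kappa}$. There are $2^{O(B)}$ lists $b$, and for $i\le k$,
$$\sum_{T_1,\dots,T_i}P_i^{-1-\alpha}=\zeta(1+\alpha)^i=2^{O(B)}.$$
So the sum of (3) over all data is at most $2^{O(B)-B^2}$. Outside a set of measure $o(1)$, every cheap parameter therefore satisfies
$$D_{i+1}\le\Big(1+\frac{1+\alpha}\kappa\Big)D_i+B^2\qquad(0\le i<r).\tag{4}$$

*Contiguous queries, unknown velocity.* Here we bound two waiting times at once. Fix $b$ and $T_1,\dots,T_{i-1}$. We claim that for $T\in\{\frac12,1,2,4,\dots\}$ and $T'>0$,
$$\big|\{\theta\text{ cheap, with these data},\ T<T_i\le2T,\ T_{i+1}>T'\}\big|\le\frac{2^{O(B)}}{T\,T'^2}.\tag{5}$$

Assume the set is nonempty, and first take $T\ge4$. Shift time so that $n_{i-1}=0$, and let $A_1,A_2,\dots$ be the simulated arcs. Then $|A_1|+\dots+|A_T|\le B$. Lift each trajectory through $A_1$ and $A_2$ to a real affine sequence $y_n$, with $y_1$ and $y_2$ in fixed lifts of these arcs.

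The trajectories that pass through $A_1,\dots,A_n$ split into convex pieces, according to which lifts of the arcs they use. On a piece at time $n-1$, the value $y_n=2y_{n-1}-y_{n-2}$ ranges over an interval of length at most $2|A_{n-1}|+|A_{n-2}|$. This interval meets at most five lifts of $A_n$. If all three queries are narrow, it meets at most one, since $4\alpha<1$. The pieces thus form a tree with at most $5^{3B/\alpha}$ branches.

Fix a branch $Q_2\supset Q_3\supset\cdots$, continued by empty sets if it ends. Each $Q_n$ is obtained from $Q_{n-1}$ by restricting $y_n$ to an interval. Let $\omega_n$ be the length of the range of $y_n$ on $Q_n$.

The first and last thirds of $\{1,\dots,T\}$ each contain an arc of length $O(B/T)$. On $Q_T$, the slope therefore ranges over an interval of length
$$u=O(B/T^2),\tag{6}$$
and $\omega_T=O(B/T)$.

For $n>T$, let $E_n$ be the set of values of $y_n$ on $Q_{n-1}\setminus Q_n$. The range of $y_n$ on $Q_{n-1}$ has length at most $\omega_{n-1}+u$, so $|E_n|\le\omega_{n-1}+u-\omega_n$. This telescopes to
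$$\sum_{T<n\le2T}|E_n|\le\omega_T+Tu=O(B/T).$$
A parameter counted in (5) with $T_i=n$ has $w_n\in E_n$ modulo 1, on some branch. So the possible positions at the miss have measure at most $2^{O(B)}/T$, summed over $n$. For $T<4$ this conclusion is trivial.

Once $T_i=n$ is given, the arcs after the miss are determined. Apply the tree construction and (6) to them. If $T_{i+1}>T'\ge4$, then $v$ lies in a set of measure at most $2^{O(B)}/T'^2$. For $T'<4$ this bound is again trivial. Since $(w_n,v)$ is uniform on $\mathbb T^2$, multiplying the two measures and summing over $n$ proves (5).

Now take $T'=2^{B^2}(P_{i-1}T)^{(1+\alpha)/2}/T$. The right side of (5) becomes
$$2^{O(B)-2B^2}P_{i-1}^{-1-\alpha}\,T^{-\alpha},$$
whose sum over all data and all $T$ is $o(1)$. Outside the resulting exceptional set, $T_iT_{i+1}\le2^{B^2+1}P_i^{(1+\alpha)/2}$. Equivalently,
$$D_{i+1}\le\frac{1+\alpha}2D_i+D_{i-1}+B^2+1\qquad(1\le i<r).\tag{7}$$

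*Conclusion.* We have $D_0=0$, and $D_1\le B^2$ by (4). Use (4) in cases 1 and 3, and (7) in case 2. Outside the exceptional sets,
$$D_r\le D^*=O(B^2\mu^k),$$
where $\mu\to\lambda_*$ as $\alpha\to0$. Choose $\alpha$ so that $\mu^{1/(1-\alpha)}<\lambda'$. Then $D^*=o(2^\Lambda)$.

For tracking, a remaining cheap parameter would satisfy
$$N<\sum_{i\le r}T_i\le(k+1)2^{D^*}=N^{o(1)}.$$
So there are none for large $N$.

For acquisition, the data $(b,r,T_1,\dots,T_r)$ determine the stopping time and the estimates. Since $\sum P_r^{-2}=\zeta(2)^r$, at most $2^{O(B)+2D^*}=\delta^{-o(1)}$ such data have $D_r\le D^*$. Each gives a correct estimate on a set of measure at most $2\delta$. The remaining cheap parameters thus have measure $o(1)$. ∎

### B. Proof of Achievability

The agent repeatedly sweeps one end of a short arc across the target. We first treat unknown velocity. Choose $0<\gamma<\frac12$ and $\mu>1$ with
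$$\mu^2<1+\gamma\mu,\qquad(1-\gamma)\mu<1.$$
These conditions allow $\mu$ to be arbitrarily close to $\lambda$. Put
$$u_i=2^{-\beta\mu^i},\qquad T_i=2\lceil u_i^{-\gamma}\rceil.$$
Let $\beta\to\infty$ so slowly that Lemma 2 finds the position and velocity to within $u_1$ in $o(\Lambda)$ steps. For large $\beta$ and all $i\ge1$,
$$7u_{i-1}\le u_iT_i,\qquad 28u_{i-1}/T_i\le u_{i+1}.\tag{8}$$

A *run* consists of this initial search, followed by sweeps $i=1,2,\dots$. Sweep $i$ starts with position error at most $7u_{i-1}$ and velocity error at most $u_i$.

Write $u=u_i$ and $T=T_i$. Let $y_n$ be the target's offset from the estimated trajectory, $n$ steps into the sweep. By (8), $|y_n|\le2uT$ for $0\le n\le T$. At step $n$, probe the offsets
$$[e_n,\ 5uT],\qquad e_n=12un-8uT.$$
The sweep ends at the first observed zero. Abort the run if this zero comes at a step $n\le T/2$, or has not come by step $T$.

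Suppose no answer is flipped. Since $e_{T/2}=-2uT$ and $e_T=4uT$, the first miss occurs at some $n\in(T/2,T]$. The preceding step was a hit, so
$$e_n-13u\le y_n<e_n.$$
This gives the position to within $7u_i$. By (8), it also gives the slope $(y_n-y_0)/n$ to within $28u_{i-1}/T_i\le u_{i+1}$. These are the bounds needed for the next sweep.

For known velocity, choose instead $0<\gamma<1$ and $1<\mu<1+\gamma$, with $\mu$ arbitrarily close to 2. Sweep $i$ now starts with position error at most $u_i$, and uses the same arcs with $u=u_i/T_i$. It ends with error at most $7u_i/T_i\le u_{i+1}$.

In either case, the arcs of a sweep have total length at most $13uT^2$. This is $O(u_i^{1-2\gamma})$ for unknown velocity and $O(u_i^{1-\gamma})$ for known velocity. The total over all sweeps is $o(1)$. Hence their hits cost $o(1)$. Because $p[s]=O(s)$, the probability that any of their answers is flipped is also $o(1)$. So a run succeeds with probability $1-o(1)$.

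Let $k$ be the least index with $7u_k\le\delta$ for acquisition, or with $T_k\ge2N$ for tracking. Then $k\le\Lambda/\log\mu+O(1)$. An acquisition run stops after sweep $k$. A tracking run that is not aborted reaches the horizon by sweep $k$.

Even if the current estimate is wrong, each miss ends its sweep with conditional probability $1-o(1)$. The expected number of misses per sweep is thus at most $1+o(1)$, and a run has expected cost at most $(1+o(1))\Lambda/\log\mu$.

For acquisition, use a single run. For tracking, begin a new run after each abort, so that the expected number of runs is $1+o(1)$. Letting $\mu$ approach $\lambda$ or $2$ completes the proof of Theorem 4. ∎

## VI. Conclusions and Further Research

The suspicion in [1] that rate-optimal search is wasteful under the cumulative penalty is correct. When $p[0]>0$, the remedy is to make misses rare, and fully sequential acquisition brings no further gain to first order. The cost of an unknown velocity depends on the task and on the noise. It is a factor of two for acquisition and three for tracking when $p[0]>0$, and lies strictly between these values when $p[s]=O(s)$.

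One constant in the table remains open. For $p[s]=O(s)$, we do not know whether non-contiguous queries improve on $\Lambda/\log\lambda$. The proof of (5) uses convexity, and for general regions we have only (3). We have also not determined the penalty for noise that tends to zero more slowly than linearly.

A further question concerns polynomial motion of degree $g$. For fixed $g$, arcs of length $s$ can confine a fraction of order $s^{g+1}N^{-g(g+1)/2}$ of the trajectories. If arbitrary sets do no better, as Theorem 1 shows for $g=1$, the converse of Theorem 2 extends with $\kappa=(g+1)(g+2)/2$.
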